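# The Price of Quantizing the Error: A Minimax Comparison of Adaptive Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—An adaptive filter with $n$ parameters that sees only a quantized version of its own prediction error is compared with one that sees the error exactly. The criterion is the worst case expected sum, over all time, of the $p$th powers of the error magnitudes, for noise free data with parameters and regressors in the unit ball. With exact errors the optimum is $\max(1,n^{1-p/2})$. For each fixed $p\ge1$ and each fixed finite quantizer without a dead zone, including the sign, the optimum over randomized algorithms is shown to have order $n^{1-p/2}$ for $p<2$, $\ln n/\ln\ln n$ for $p=2$, and $\ln\ln n$ for $p>2$. The case $p=1$ was known, and gives only $O(\sqrt n)$ for larger $p$. The lower bounds hold for a single periodic, persistently exciting input to a tapped delay line. The squared error rate is attained by a dithered, variable stepsize signed error algorithm whose parameter error never increases in the absence of noise. On the order of $\ln n$ quantizer levels are necessary and sufficient to come within a constant factor of the summed squared error of LMS. The algorithms require more computation than LMS.

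## I. INTRODUCTION

Quantizing the prediction error is an old way to simplify an adaptive filter [1], [2], and it is unavoidable when the error is measured by a comparator. Sethares and Johnson [1] showed that the Quantized Error (QE) algorithm needs no more excitation than Least Mean Squares (LMS), but they obtained weaker guarantees for it. Its prediction error is only small on average, its parameters only reach a ball, and its Lyapunov stability appears in their table as a question mark. Those findings concern one recursion with a constant stepsize. How much of the gap belongs to the recursion, and how much to the information discarded by the quantizer? This paper determines the part that no algorithm can avoid.

Consider the data
$$y_k=X_k^T\theta^*+v_k,\qquad \|X_k\|\le1,\quad\|\theta^*\|\le1,\qquad k=0,1,\dots \tag{1.1}$$
with $X_k,\theta^*\in\mathbb R^n$ and the Euclidean norm. Throughout, $n\ge16$, and the noise $v_k$ is zero except in Section III. Given a prediction $\hat y_k$ and an estimate $\hat\theta_k$, write
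$$e_k=X_k^T\theta^*-\hat y_k,\qquad \tilde\theta_k=\theta^*-\hat\theta_k,\qquad \varepsilon_k=X_k^T\tilde\theta_k .$$
All estimates start at $\hat\theta_0=0$. LMS with unit stepsize predicts $X_k^T\hat\theta_k$ and adds $X_ke_k$ to its estimate. It satisfies
$$\|\tilde\theta_{k+1}\|^2\le\|\tilde\theta_k\|^2-e_k^2,\qquad\text{so}\qquad\sum_k e_k^2\le1, \tag{1.2}$$
for every input. This inequality underlies its $H^\infty$ optimality [3]. The QE algorithm adds $\mu X_kQ(e_k)$ instead.

A *finite quantizer* is a nondecreasing function $Q$ with finitely many values. It has *no dead zone* if $xQ(x)>0$ for $x\ne0$. A *$Q$-algorithm* is any procedure that receives $X_k$, issues $\hat y_k$, and then receives only $Q(y_k-\hat y_k)$. It may use unlimited memory, computation, and randomization. Any dither is part of $\hat y_k$ and is charged to the error. Define
$$R_p(n,Q)=\inf_{Q\text{-algorithms}}\ \sup_{\theta^*,\,(X_k)}\ E\sum_{k=0}^\infty|e_k|^p, \tag{1.3}$$
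where the expectation is over the algorithm's own randomization.

For $Q=\operatorname{sgn}$ and $p=1$, this problem is known as contextual search. Liu, Paes Leme, and Schneider [4] obtained $O(n\ln n)$. Recent variable metric and matrix weight methods for this and related problems [5]–[9] have reached the optimal order $\sqrt n$. In particular, Cosson *et al.* [8] prove the bound $12\sqrt n$. With arbitrary bounded noise, the absolute error over $N$ steps can be held to $O(n\ln N+\sum|v_k|)$ [10]. Since predictions can be clipped to $[-1,1]$, the noise free results give $R_p=O(\sqrt n)$ for all $p\ge1$. No better bound appears to have been published for $p>1$, which leaves the squared error anywhere between $1$ and $\sqrt n$.

Section II states the order of $R_p$ for every $p\ge1$. Section III constructs the algorithm for $p=2$ and treats noise and persistence of excitation (PE). Section IV handles the other powers. Section V gives the lower bounds, the required number of quantizer levels, and the reason for using dither.

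## II. COMPARISON: MINIMAX PREDICTION ERROR

Suppose first that the error is seen exactly. The value of (1.3) is then
$$R_p^0(n)=\max(1,n^{1-p/2}). \tag{2.1}$$
To attain it, let $\hat\theta_k$ be the minimum norm vector that fits the past data. Each error is the inner product of $\theta^*$ with the component of $X_k$ orthogonal to the earlier regressors. At most $n$ errors are nonzero and their squares sum to at most one, so the upper bound follows from Hölder's inequality.

For the converse, feed a tapped delay line with one unit impulse every $n$ steps. The regressors of this *impulse train* cycle through the coordinate vectors. Let $\theta^*$ have independent entries $\pm n^{-1/2}$, or a single nonzero entry $\pm1$, with equally likely signs. At the first visit to an entry $\pm h$, convexity gives $E|e_k|^p\ge h^p$. This proves (2.1).

*Theorem 1:* Fix $p\ge1$ and a finite quantizer $Q$ with no dead zone. Up to positive factors that depend only on $p$ and $Q$,
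$$R_p(n,Q)\asymp\begin{cases}n^{1-p/2},&1\le p<2,\\ \ln n/\ln\ln n,&p=2,\\ \ln\ln n,&p>2.\end{cases} \tag{2.2}$$
The upper bounds hold for all regressor sequences in the unit ball. The lower bounds hold already for the impulse train.

*Proof:* Theorems 2–4 give the upper bounds. The lower bound for $p<2$ is (2.1). For $p\ge2$ and large $n$, the lower bounds are Examples 1 and 2 of Section V, and (2.1) covers the remaining $n$. △△△

Thus one bit per error costs only a constant factor for each $p<2$. The price is unbounded from $p=2$ on, and it is greatest at the least squares criterion itself. Poor excitation is not the cause, since the impulse train has the best possible excitation matrix, $I/n$.

## III. COMPARISON: LYAPUNOV STABILITY AND SQUARED ERROR

LMS obeys (1.2) because its step shrinks with the error. A sign carries no such scale, but a scale can be tested. Choose a *probe* $\sigma_k\ge0$, toss a fair coin $d_k=\pm1$, and predict
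$$\hat y_k=X_k^T\hat\theta_k+d_k\sigma_k. \tag{3.1}$$
Two-sided random guesses of this kind are used in [4]. Call the step an *overload* if $d_kQ(y_k-\hat y_k)>0$. When $Q$ has no dead zone,
$$d_k(\varepsilon_k+v_k)>\sigma_k\ \Rightarrow\ \text{overload}\ \Rightarrow\ d_k(\varepsilon_k+v_k)\ge\sigma_k. \tag{3.2}$$
Without noise, an overload certifies that a step of size $\sigma_k$ is safe. Accordingly, set
$$\hat\theta_{k+1}=\begin{cases}\Pi\big(\hat\theta_k+\tfrac12\sigma_kd_kX_k\big)&\text{on overload,}\\ \hat\theta_k&\text{otherwise,}\end{cases} \tag{3.3}$$
where $\Pi$ is the projection onto the unit ball. This is a projected signed error update with stepsize $\sigma_k/2$ or zero.

The difficulty is the choice of probe. Large probes are themselves errors, while small probes correct the estimate slowly. Jayant's adaptive quantizer [11] expands a scalar step after an overload and contracts it otherwise. Here each direction needs its own step, which can be supplied by the matrix exponential weights of [12]. Define two vectors in $\mathbb R^{n+1}$,
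$$Z_k=\frac1{\sqrt2}\begin{pmatrix}X_k\\-X_k^T\hat\theta_k\end{pmatrix},\qquad \psi=\sqrt2\begin{pmatrix}\theta^*\\1\end{pmatrix}. \tag{3.4}$$
Then $\|Z_k\|\le1$, $\|\psi\|^2\le4$, and $Z_k^T\psi=\varepsilon_k$. The extra coordinate lets one fixed vector $\psi$ describe the errors of a moving estimate.

*Algorithm A:* Fix $b\ge2$ and let $S_0=0$. Use (3.1) and (3.3) with
$$\sigma_k^2=\frac{Z_k^T\exp(S_k)Z_k}{n+1},\qquad S_{k+1}=\begin{cases}S_k+bZ_kZ_k^T&\text{on overload,}\\S_k-Z_kZ_k^T&\text{otherwise.}\end{cases} \tag{3.5}$$
A step with $\sigma_k>2$ is never counted as an overload, since only noise could make it one.

*Theorem 2:* Let $Q$ have no dead zone. For any regressor and noise sequences in (1.1) and every $N$, Algorithm A satisfies
$$E\sum_{k<N}e_k^2\le\frac{16}{b}\ln(n+1)+46\exp(b)\Big(1+\sum_{k<N}\min(v_k^2,25)\Big). \tag{3.6}$$
If $v\equiv0$, then $\|\tilde\theta_k\|$ is nonincreasing for every outcome of the coins. If the PE condition $\frac1t\sum_{i=k}^{k+t-1}X_iX_i^T\ge\alpha I$ holds for some $\alpha>0$ and all $k$, then, with or without noise,
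$$E\sum_{k<N}\|\tilde\theta_k\|^2\le\frac{2t^2}{\alpha}\,E\sum_{k<N+t}e_k^2. \tag{3.7}$$

*Proof:* See the Appendix.

The choice $b=\max(2,\frac12\ln\ln n)$ gives the upper bound in (2.2) for $p=2$. The choice $b=2$ gives a transient of order $\ln n$ and a noise gain independent of $n$. The noise level need not be known, and a noise impulse of any size has bounded cost. With PE and no noise, (3.7) shows that $\hat\theta_k$ converges almost surely to $\theta^*$ itself.

## IV. COMPARISON: OTHER POWERS OF THE ERROR

Both algorithms of this section use the prediction (3.1). When $X_k=0$, they predict zero and change nothing.

For $p<2$, the danger lies in numerous small errors, and the update needs a matrix gain. The following recursion is related to the self-normalized metric of [5] and the trace potentials of [8], [13]. Its gain both expands and contracts, and the power of the gain is matched to $p$.

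*Algorithm B:* Let $q=p/(2-p)$, $a=1/(16q)$, and $P_0=n^{-1/(q+1)}I$. Put $\sigma_k^2=X_k^TP_k^{q+1}X_k$ and $\gamma_k=\sigma_k^{p-2}$. On overload, set
$$P_{k+1}^{-1}=P_k^{-1}-2a\gamma_kX_kX_k^T,\qquad\hat\theta_{k+1}=\hat\theta_k+\tfrac12d_k\gamma_k\sigma_kP_{k+1}X_k. \tag{4.1}$$
Otherwise, set $P_{k+1}^{-1}=P_k^{-1}+a\gamma_kX_kX_k^T$ and $\hat\theta_{k+1}=\hat\theta_k$.

*Theorem 3:* Let $1\le p<2$, let $v\equiv0$ in (1.1), and let $Q$ have no dead zone. Then every $P_k$ is positive definite, and Algorithm B satisfies
$$E\sum_k|e_k|^p\le32(q+3)\,n^{1-p/2}.$$

*Proof:* See the Appendix.

For $p>2$, small probes are cheap, so the scale can be raised by a power instead of a factor. This suggests a doubly exponential ladder, like those used for pricing in [4], [14]. Let $\kappa=(p-2)/4$, and for $j\ge0$ define
$$\ell_j=(1+\kappa)^j,\qquad\tau_j=4\cdot2^{-\ell_j},\qquad a_j=2^{-\kappa\ell_j}/16. \tag{4.2}$$
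Let $m$ be the least index with $2^{\ell_m}\ge n+1$, so that $m=O(\ln\ln n)$ for fixed $p$.

*Algorithm C:* Keep $(n+1)\times(n+1)$ matrices $H_1,H_2,\dots$, initially $H_j=h_jI$ with $h_j=4\exp(-\max(j-m,0))$. At step $k$:

1) Find the least $j\ge0$ with $Z_k^TH_{j+1}^{-1}Z_k>1$. Call it the *level* of the step.
2) Draw $J\in\{0,1,\dots\}$ with $\Pr(J=i)=1/((i+1)(i+2))$. Apply (3.1) and (3.3) with $\sigma_k=2^{-J}\tau_j$.
3) Add $a_jZ_kZ_k^T$ to $H_{j+1}$.
4) If $j\ge1$, $J=0$, and the step is an overload, subtract $\frac12Z_kZ_k^T$ from $H_j$.

The level exists because $h_j\to0$ and only finitely many matrices have been changed. Step 4 sends similar regressors to larger probes in the future, and step 3 slowly returns them.

*Theorem 4:* Let $p>2$, let $v\equiv0$ in (1.1), and let $Q$ have no dead zone. Then every $H_j$ remains positive definite, and Algorithm C satisfies $E\sum_k|e_k|^p\le C_p\ln\ln n$, where $C_p$ depends only on $p$.

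*Proof:* See the Appendix.

## V. COMPARISON: LIMITS OF PERFORMANCE AND WORD LENGTH

LMS learns the size of a tap from one look. With signs, a large tap looks like each of the many small taps until the prediction passes them. An algorithm that raises its prediction slowly pays repeatedly on the large tap. One that raises it quickly overshoots all the small taps. The next theorem quantifies this dilemma.

*Theorem 5:* Let $M\ge1$ and $n^{-1/2}\le s_0<\dots<s_{M+1}\le\frac12$, with $s_{j+1}\ge4s_j$. Suppose that $Q$ is constant on $[s_0/2,\,2s_{M+1}]$. For every $Q$-algorithm there is a $\theta^*$ in the unit ball such that, on the impulse train,
$$E\sum_{k<Mn}|e_k|^p\ge\frac1{16\cdot4^p}\min\left\{Ms_{M+1}^{p-2},\ \min_{0\le j\le M}\frac{s_{j+1}^p}{(M+1)s_j^2}\right\}. \tag{5.1}$$

*Proof:* See the Appendix.

*Example 1 ($p=2$):* Let $Q$ have $K$ values, and put $\Lambda=n^{1/(2K)}$. Divide $[n^{-1/2},1]$ into $K$ intervals whose endpoints have ratio $\Lambda$. Since $Q$ has at most $K-1$ breakpoints, it is constant on the interior $(x,\Lambda x)$ of one of them. Taking $s_j=4x(M+1)^j$ gives
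$$R_2(n,Q)\ge M/256\qquad\text{if } M\ge3\text{ and }8(M+1)^{M+1}<n^{1/(2K)}. \tag{5.2}$$
For fixed $K$, the largest such $M$ has order $\ln n/\ln\ln n$.

*Example 2 ($p>2$):* A finite quantizer is constant on some $(0,\delta]$ with $\delta\le1$. Take $M=\lfloor\ln\ln n/(2\ln p)\rfloor$, $s_j=n^{-1/(2p^j)}$ for $j\le M$, and $s_{M+1}=\delta/2$. Then $s_M\le\exp(-\frac12\sqrt{\ln n})$. For large $n$, the hypotheses of Theorem 5 hold and $s_{j+1}^p/s_j^2\ge1/s_M$ for all $j\le M$. The minimum in (5.1) is then $M(\delta/2)^{p-2}$, which has order $\ln\ln n$.

Hence no fixed finite quantizer matches LMS as the filter grows. The power of two quantizer, chosen in [1] because it replaces multiplications by shifts, does match it with the smallest possible order of levels.

*Theorem 6:* If $Q_n$ are finite quantizers and $R_2(n,Q_n)$ is bounded, then $Q_n$ has $\Omega(\ln n)$ values. Conversely, there are power of two quantizers with $4\log_2n+O(1)$ values for which a deterministic algorithm achieves $\sum_ke_k^2\le2+O((\ln n)/n)$ on all noise free data (1.1).

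*Proof:* See the Appendix.

The error word therefore needs $\log_2\ln n+O(1)$ bits. With the sign alone and regressors that are not restricted to a delay line, the rates in (2.2) for $p\ge2$ cannot be reached without randomization.

*Theorem 7:* Let $Q=\operatorname{sgn}$. For every deterministic $Q$-algorithm there are noise free data (1.1) with $\sum_k|e_k|^p\ge4^{-p}\lfloor\log_2(n-1)\rfloor$.

*Proof:* See the Appendix.

## VI. CONCLUSION: THE COMPARISON COMPLETED

The failure of QE to converge to a point comes from its constant stepsize recursion. With dither and a suitable stepsize, signs alone give a monotone parameter error, a finite summed squared error, and exact convergence under PE. What cannot be removed is a factor of order $\ln n/\ln\ln n$ in the summed squared error. The table collects the noise free results.

| | Exact error | Fixed finite quantizer, no dead zone |
|---|---|---|
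| Minimax error, $1\le p<2$ | $n^{1-p/2}$ | order $n^{1-p/2}$ |
| Minimax error, $p=2$ | $1$ | order $\ln n/\ln\ln n$ |
| Minimax error, $p>2$ | $1$ | order $\ln\ln n$ |
| Parameter error nonincreasing? | yes (LMS) | yes (Algorithm A) |
| If PE, convergence to | $\theta^*$ (LMS) | $\theta^*$ almost surely (Algorithm A) |
| Randomization needed for $p\ge2$? | no | yes, for the sign with general regressors |

Three questions remain.

1) Algorithm A evaluates a matrix exponential at each step. Can its bound be approached with $O(n)$ memory and operations?
2) What is the deterministic minimax rate for $p\ge2$? Theorem 7 gives only a lower bound.
3) The lower bounds assume that the quantizer does not vary with time. How much is gained by moving the thresholds of a quantizer with a few levels?

## APPENDIX

Two trace inequalities are used; see [15, Ch. IX]. The Golden–Thompson inequality states that $\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp A\exp B)$ for symmetric $A,B$. The Araki–Lieb–Thirring inequality states that $\operatorname{tr}(A^{1/2}BA^{1/2})^q\le\operatorname{tr}(A^qB^q)$ for positive definite $A,B$ and real $q\ge1$. The symbol $E_k$ denotes expectation conditioned on all random draws before step $k$.

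### Proof of Theorem 2

Let $w_k$ be $v_k$ clipped to $[-5,5]$ if $\sigma_k\le2$, and let $w_k=0$ otherwise. It does not depend on $d_k$. Since $|\varepsilon_k|\le2$, the implications (3.2) hold for the counted overloads with $w_k$ in place of $v_k$. Let $\mathcal O$ be the set of these overloads before time $N$, and put $\Omega=\sum_{k<N}\min(v_k^2,25)$, so that $\sum_{k<N} w_k^2\le\Omega$.

The projection does not increase the distance to $\theta^*$. For $k\in\mathcal O$, (3.2) and $\sigma|w|\le\sigma^2/4+w^2$ therefore give
$$\|\tilde\theta_{k+1}\|^2-\|\tilde\theta_k\|^2\le-\sigma_kd_k\varepsilon_k+\tfrac14\sigma_k^2\le-\tfrac12\sigma_k^2+w_k^2 .$$
This proves the monotonicity claim. It also shows, however the probes are chosen, that
$$\sum_{k\in\mathcal O}\sigma_k^2\le2(1+\Omega). \tag{A.1}$$

Let $W_k=\exp(S_k)/(n+1)$, so that $\operatorname{tr}W_0=1$. For $\|Z\|\le1$ and real $c$, convexity gives $\exp(cZZ^T)\le I+(\exp(c)-1)ZZ^T$. By Golden–Thompson, $\operatorname{tr}W_k$ rises by at most $(\exp(b)-1)\sigma_k^2$ on overload, and falls by at least $\sigma_k^2/2$ otherwise. With (A.1),
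$$\operatorname{tr}W_N+\tfrac12\sum_{k<N}\sigma_k^2\le1+\big(\exp(b)-\tfrac12\big)\sum_{k\in\mathcal O}\sigma_k^2\le G, \tag{A.2}$$
where $G=2\exp(b)(1+\Omega)$. Thus $\lambda_{\max}(S_N)\le\ln((n+1)G)$.

Put $r_k=b\varepsilon_k^2$ on overload and $r_k=-\varepsilon_k^2$ otherwise. By (3.4) and (3.5),
$$\sum_{k<N}r_k=\psi^TS_N\psi\le4\ln((n+1)G). \tag{A.3}$$
If $|\varepsilon_k+w_k|>\sigma_k$, an overload has probability at least $\frac12$, so $E_kr_k\ge\frac12(b-1)\varepsilon_k^2$. Otherwise $\varepsilon_k^2\le2\sigma_k^2+2w_k^2$ and $r_k\ge-\varepsilon_k^2$. In both cases,
$$E_kr_k\ge\tfrac12(b-1)\varepsilon_k^2-(b+1)(\sigma_k^2+w_k^2).$$
Combining this with (A.2), (A.3), and $b\ge2$ yields
$$E\sum_{k<N}\varepsilon_k^2\le\frac{16}b\ln((n+1)G)+6(2G+\Omega).$$
Now $E_ke_k^2=\varepsilon_k^2+\sigma_k^2$, $\sum_{k<N}\sigma_k^2\le2G$, $\ln G\le G$, and $6\Omega\le G$. Hence $E\sum_{k<N} e_k^2\le(16/b)\ln(n+1)+23G$, which is (3.6).

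Finally, the estimate moves by at most $\sigma_l/2$ at step $l$. Let $i$ and $l$ range over $k,\dots,k+t-1$. Then $|X_i^T\tilde\theta_k|\le|\varepsilon_i|+\frac12\sum_l\sigma_l$, and PE gives
$$\alpha t\|\tilde\theta_k\|^2\le2\sum_i\varepsilon_i^2+\tfrac12t^2\sum_i\sigma_i^2\le2t^2\sum_i(\varepsilon_i^2+\sigma_i^2).$$
Each index lies in at most $t$ windows, so summing over $k<N$ and taking expectations proves (3.7). △△△

### Proof of Theorem 3

Drop the index $k$ and mark updated quantities by primes. Suppose that $P>0$, and let $r=X^TPX$. Since $\|X\|\le1$, Hölder's inequality in an eigenbasis of $P$ gives $r\le\sigma^{2/(q+1)}=1/\gamma$. Thus $\rho=\gamma r$ lies in $(0,1]$.

Let $\eta=-2a$ on overload and $\eta=a$ otherwise. With the unit vector $z=P^{1/2}X/\sqrt r$,
$$P'=P^{1/2}(I+\eta\rho zz^T)^{-1}P^{1/2}>0 .$$
Since $z^TP^qz=\gamma\sigma^2/\rho$, the Araki–Lieb–Thirring inequality and convexity in $\rho$ give
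$$\operatorname{tr}(P')^q-\operatorname{tr}P^q\le\frac{(1+\eta\rho)^{-q}-1}{\rho}\,\gamma\sigma^2\le\big((1+\eta)^{-q}-1\big)\gamma\sigma^2. \tag{A.4}$$
By Bernoulli's inequality, the last coefficient is at most $1/7$ on overload and at most $-1/17$ otherwise.

Let $V=\tilde\theta^TP^{-1}\tilde\theta$. Without overload, $V'-V=a\gamma\varepsilon^2$. On overload, $d\varepsilon\ge\sigma$ and $\gamma X^TP'X=\rho/(1-2a\rho)\le2$, so
$$V'-V=-2a\gamma\varepsilon^2-\gamma\sigma d\varepsilon+\tfrac14\gamma^2\sigma^2X^TP'X\le-2a\gamma\varepsilon^2-\tfrac12\gamma\sigma^2 .$$
Define $\Phi=V+(3/q)\operatorname{tr}P^q$, and note that $3/q=48a\le3$. Then
$$\Phi'-\Phi\le\begin{cases}-2a\gamma\varepsilon^2&\text{on overload,}\\a\gamma(\varepsilon^2-2\sigma^2)&\text{otherwise.}\end{cases} \tag{A.5}$$
If $|\varepsilon|>\sigma$, the two cases are equally likely. If $|\varepsilon|\le\sigma$, an overload requires $|\varepsilon|=\sigma$, so every possible outcome has $\Phi'-\Phi\le-a\gamma\sigma^2$. In either event,
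$$E_k\Phi'-\Phi\le-\tfrac12a\gamma(\varepsilon^2+\sigma^2).$$
Also, $E_k|e|^p\le(\varepsilon^2+\sigma^2)^{p/2}\le\gamma(\varepsilon^2+\sigma^2)$. Since $\Phi\ge0$, summation gives
$$E\sum_k|e_k|^p\le2\Phi_0/a\le32q(1+3/q)\,n^{1/(q+1)}.$$
The exponent $1/(q+1)$ equals $1-p/2$. △△△

### Proof of Theorem 4

Fix a horizon $N$. The constants below depend only on $p$. The proof first counts the steps at each level, and then bounds the errors below and above the probe of that level.

At a step of level $j\ge1$, minimality gives $Z_k^TH_j^{-1}Z_k\le1$. The subtraction in step 4 therefore preserves positive definiteness. Let
$$F(H)=\operatorname{tr}(H/4-I)-\ln\det(H/4)\ge0 .$$
Each subtraction from $H_{j+1}$ raises $F(H_{j+1})$ by at most $\ln2<1$. By (A.1) with $\Omega=0$, there are at most $2/\tau_{j+1}^2\le4^{\ell_{j+1}}$ such subtractions. Each step of level $j$ changes $F(H_{j+1})$ by at most $a_j/4-\ln(1+a_j)\le-a_j/4$. The initial value is at most
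$$(n+1)\max(j+1-m,0)\le(j+1)2^{\ell_{j+1}}.$$
For every outcome, the number of steps of level $j$ is thus at most
$$T_j=(4/a_j)(j+2)4^{\ell_{j+1}}=64(j+2)2^{(2+3\kappa)\ell_j}.$$
Since $p=2+4\kappa$,
$$\sum_jT_j\tau_j^p=64\cdot4^p\sum_j(j+2)2^{-\kappa\ell_j}=C_1<\infty. \tag{A.6}$$

Let $D_j$ and $B_j$ be the expected sums of $\varepsilon_k^2$ over the steps $k<N$ of level $j$ with $|\varepsilon_k|\le\tau_j$ and $|\varepsilon_k|>\tau_j$, respectively. Since $\tau_0=2$, $B_0=0$.

Suppose that a step has level $j$ and $2^{-i}\tau_j<|\varepsilon_k|\le2^{1-i}\tau_j$ with $1\le i\le L$. With conditional probability at least $1/(2(L+2)^2)$, both $J=i$ and $d_k=\operatorname{sgn}\varepsilon_k$. This produces an overload with $\sigma_k^2\ge\varepsilon_k^2/4$. By (A.1), all such steps contribute at most $16(L+2)^2$ to $D_j$. Steps with $|\varepsilon_k|\le2^{-L}\tau_j$ contribute at most $4^{1-L}T_j$. Taking $L=\lceil\log_2T_j\rceil$ gives $D_j\le C_2\ell_j^2$, and therefore
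$$\sum_ja_jD_j\le C_3. \tag{A.7}$$

At a step of level $j\ge1$ with $|\varepsilon_k|>\tau_j$, the subtraction occurs with probability $\frac14$ and lowers $\psi^TH_j\psi$ by $\varepsilon_k^2/2$. This quadratic form is nonnegative and starts at no more than $4h_j$. It rises only at steps of level $j-1$, by $a_{j-1}\varepsilon_k^2$. Hence
$$\tfrac18B_j\le4h_j+a_{j-1}(B_{j-1}+D_{j-1}).$$
Sum over $j\ge1$, using $8a_{j-1}\le\frac12$ and $\sum_jB_j\le4N<\infty$. With (A.7),
$$\sum_jB_j\le64\sum_{j\ge1}h_j+16C_3\le256(m+1)+16C_3. \tag{A.8}$$

At level $j$, $|e_k|\le2\max(|\varepsilon_k|,\tau_j)$ and $|\varepsilon_k|\le2$. Consequently,
$$E\sum_{k<N}|e_k|^p\le4^p\sum_j(B_j+T_j\tau_j^p).$$
By (A.6) and (A.8), this is $O(\ln\ln n)$ uniformly in $N$. △△△

### Proof of Theorem 5

Draw the entries of $\theta^*$ independently. Each equals $s_j$ with probability $\pi_j$, where
$$\pi_j=\frac1{8n(M+1)s_j^2}\quad(0\le j\le M),\qquad\pi_{M+1}=\frac1{8ns_{M+1}^2},$$
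and is zero otherwise. These probabilities sum to at most $\frac14$, and $E\|\theta^*\|^2=\frac14$. The event $\mathcal G_i=\{\sum_{l\ne i}(\theta_l^*)^2\le\frac12\}$ has probability at least $\frac12$, is independent of $\theta_i^*$, and implies $\|\theta^*\|\le1$.

Fix the algorithm's random draws, and fix all entries but the $i$th so that $\mathcal G_i$ holds. Let $g_1,\dots,g_M$ be the predictions at the first $M$ visits to entry $i$ when $\theta_i^*=s_{M+1}$. One of the $M+1$ disjoint intervals $[s_j/2,s_{j+1}/2)$ contains no $|g_l|$. Fix such a $j$.

If every $|g_l|<s_j/2$, then all $M$ errors are at least $s_{M+1}/2$ when $\theta_i^*=s_{M+1}$.

Otherwise, let $l$ be the first index with $|g_l|\ge s_j/2$, so that $|g_l|\ge s_{j+1}/2$. Compare the runs with $\theta_i^*=s_j$ and $\theta_i^*=s_{M+1}$. For $l'<l$, both $s_j-g_{l'}$ and $s_{M+1}-g_{l'}$ lie in $[s_0/2,2s_{M+1}]$, where $Q$ is constant. The outputs at visits to other entries do not involve $\theta_i^*$. By induction on time, the algorithm receives the same observations in both runs before the $l$th visit. It therefore predicts $g_l$ also when $\theta_i^*=s_j$, and errs by at least $s_{j+1}/2-s_j\ge s_{j+1}/4$.

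Averaged over $\theta_i^*$, the cost at entry $i$ is thus at least
$$4^{-p}\min\Big\{\pi_{M+1}Ms_{M+1}^p,\ \min_{j\le M}\pi_js_{j+1}^p\Big\}.$$
Multiply by $\Pr(\mathcal G_i)\ge\frac12$ and sum over $i$. The expected total cost, restricted to the event $\|\theta^*\|\le1$, is at least the right side of (5.1). Some $\theta^*$ in the unit ball therefore has at least this expected cost. △△△

### Proof of Theorem 6

If $R_2(n,Q_n)\le C$, fix an integer $M\ge3$ with $M>256C$. By (5.2), the number $K$ of values of $Q_n$ satisfies $n^{1/(2K)}\le8(M+1)^{M+1}$. Hence $K=\Omega(\ln n)$.

For the converse, let $\tau$ be the power of two in $(1/(2n^2),1/n^2]$. Let $Q_n(x)$ have the sign of $x$, with magnitude $|x|$ truncated to a power of two and then clipped to $[\tau/2,1]$. Set $Q_n(0)=0$. This quantizer has $4\log_2n+O(1)$ values.

By [4, Theorem 2.2], there is a deterministic algorithm that uses only error signs, with ties reported arbitrarily, and has total absolute error $O(n\ln n)$ on all noise free data (1.1). Run it as a helper alongside an estimate $\hat\theta_k$. At each step let $z$ be its proposed prediction, and let $x=X_k^T\hat\theta_k$.

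- If $|z-x|>2\tau$, predict $x$, and call the step *large* if $|e_k|\ge\tau$.
- If $|z-x|\le2\tau$, predict $z$, and call the step *large* if $|e_k|\ge8\tau$.

Both tests can be read from $Q_n(e_k)$.

On a large step, add $X_kQ_n(e_k)$ to $\hat\theta_k$ and leave the helper unchanged. Assume inductively that $\|\tilde\theta_k\|\le1$. Then $|e_k|<2$, so $|e_k|/2\le|Q_n(e_k)|\le|e_k|$. Moreover, $\varepsilon_k$ has the sign of $e_k$ and $|\varepsilon_k|\ge\frac34|e_k|$. Thus $\|\tilde\theta_k\|^2$ falls by at least
$$|Q_n(e_k)|\big(\tfrac32|e_k|-|Q_n(e_k)|\big)\ge e_k^2/2 .$$
This continues the induction, and the large steps cost at most $2$ in total.

On any other step, leave $\hat\theta_k$ unchanged and give the helper the sign of $y_k-z$. When $z$ was predicted, that sign is observed. When $x$ was predicted, it equals the sign of $x-z$, and $|y_k-z|>\tau>|e_k|$. In both cases $e_k^2\le8\tau|y_k-z|$. The helper sees a valid subsequence of the data, so these steps cost $O(\tau n\ln n)=O((\ln n)/n)$. △△△

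### Proof of Theorem 7

Let $M=\lfloor\log_2(n-1)\rfloor$, and choose orthonormal vectors $f_0,\dots,f_{2^M}$. Only regressors of the form $(f_0+f_i-f_j)/2$, with $i\ne j$ and $i,j\ge1$, will be used. Over all such inputs and all sign histories of length at most $2^M$, the algorithm makes finitely many different predictions. Choose $w\in(0,1)$ so that $w/4$ is not among them.

Hold a knockout tournament of $M$ rounds among the candidates $\theta^{(i)}=(wf_0+f_i)/2$, $1\le i\le2^M$. For the match of $i$ against $j$, present $(f_0+f_i-f_j)/2$. The output is $(w+1)/4$ for candidate $i$, $(w-1)/4$ for candidate $j$, and $w/4$ for all others. If the prediction is below $w/4$, report a positive sign and advance $i$. Otherwise, report a negative sign and advance $j$.

Each report is correct for every candidate except possibly the loser, and the winner's error exceeds $\frac14$ in magnitude. Take $\theta^*$ to be the champion. It is consistent with all reports, so the deterministic algorithm repeats the same predictions on this fixed regressor sequence. At least $M$ of its errors exceed $\frac14$ in magnitude. △△△
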